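\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An $(\epsilon,\delta)$-approximation scheme for self-reducible counting problems with a subquadratic number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reduction of Jerrum, Valiant, and Vazirani turns a sampler for a self-reducible problem into an approximate counter. For a problem with $n$ variables, its product estimator needs order $n^2\epsilon^{-2}$ samples to reach relative error $\epsilon$. We show that $O(n^{4/3}\epsilon^{-2}\ln^2(n/\epsilon))$ samples are enough for every weight function on $n$ variables over a fixed alphabet, provided that the sampler allows any set of variables to be fixed. No temperature parameter, decay of correlations, or lower bound on marginals is needed, and the samples are requested in two parallel rounds. The freedom to choose the fixed variables is essential: if they must be fixed in a prescribed order, the product estimator is optimal up to logarithmic factors. With that freedom, order $n\epsilon^{-2}/\ln(n/\epsilon)$ calls are still necessary.
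\end{abstract}

\section{Introduction}

Let $[q]=\{1,\ldots,q\}$ and $n\geq2$. Suppose that $w:[q]^n\to[0,\infty)$ is a weight function that can be evaluated at any point, and set
\[
Z=\sum_x w(x)>0,\qquad \pi(x)=w(x)/Z.
\]
When $w$ is the indicator of the solutions to a problem, $Z$ is the number of solutions. A \emph{pinned sample} is a draw $Y$ from $\pi$ conditioned on $Y_i=x_i$ for all $i\in S$, where the user chooses $S\subseteq[n]$ and the values $x_i$. (If the condition has probability zero, the sampler says so.) Pinned samples are available whenever a class of problems has a sampler and is self-reducible in the sense that fixing variables gives another problem in the class. The aim is to use as few of them as possible to build an $(\epsilon,\delta)$-approximation, meaning an estimate $\hat Z$ with
\[
\prob(|\hat Z-Z|>\epsilon Z)\leq\delta.
\]

The standard solution is the product estimator of Jerrum, Valiant, and Vazirani~\cite{jvv}. It writes $Z=w(x)/\pi(x)$ for a suitable $x$, factors $\pi(x)$ into $n$ conditional probabilities, and estimates each factor from its own samples. A variance calculation going back to Dyer and Frieze~\cite{df} shows that order $n\epsilon^{-2}$ samples per factor suffice. Huber~\cite{huber2017} gave a scheme with the optimal leading constant for averaging random variables of bounded relative variance, and applied it to the product estimator. When every factor is at least $1/M$, this takes about $2n(M-1)\epsilon^{-2}\ln(4/\delta)$ samples for each of the $n$ factors. The total is quadratic in $n$. Since the averaging can no longer be improved, any further saving has to come from a different random variable.

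Earlier work obtains such savings by asking more of the sampler. Simulated annealing~\cite{svv,huber2015,kolmogorov,hklyz,glyyz} typically uses a nearly linear number of samples, but these must come from a family of Gibbs distributions across a range of temperatures. Reweighting can be much harder than pinning. For the solutions of a linear system modulo 2, pinned samples come from Gaussian elimination, while sampling under arbitrary external fields would solve the NP-hard nearest codeword problem. Anand et al.~\cite{affgw} and Chen et al.~\cite{cclz} obtain subquadratic running times for spin systems, using decay of correlations or fast perfect samplers for single marginals.

In distribution testing, pinned samples are called subcube conditional samples~\cite{bc}. There Adar~\cite{adar} showed that $O(n^2\epsilon^{-2})$ samples suffice to estimate the probability of a point, and that this is tight when only initial segments of the variables can be pinned. To our knowledge, no subquadratic bound was known for general distributions, for either that problem or counting.

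The method given here has the following features.
\begin{itemize}
\item It lowers the exponent of $n$ from $2$ to $4/3$.
\item It assumes nothing about $w$. Correlations can be arbitrarily strong and conditional probabilities arbitrarily small.
\item It calls the sampler in only two rounds.
\end{itemize}

Throughout, implied constants depend only on $q$, and $A\lesssim B$ means $A=O(B)$. The main result is the following.

\begin{theorem}\label{THM:count}
For $\epsilon,\delta\in(0,1/2]$, there is an algorithm that returns an $(\epsilon,\delta)$-approximation to $Z$ for every $w$, using
\[
O\left(n^{4/3}\epsilon^{-2}\ln^2(n/\epsilon)\ln(1/\delta)\right)
\]
pinned samples, requested in two rounds, and $O(\ln(1/\delta))$ evaluations of $w$.
\end{theorem}

It follows from a statement that does not involve $w$.

\begin{theorem}\label{THM:point}
For $\epsilon\in(0,1/2]$, there is an algorithm that takes a point $x$ with $\pi(x)>0$, requests an expected $O(n^{4/3}\epsilon^{-2}\ln^2(n/\epsilon))$ pinned samples in one round, and returns a number $\Lambda(x)$. For every distribution $\pi$ on $[q]^n$ and $X\sim\pi$,
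\[
\mean\left[\left(\Lambda(X)-\ln\frac1{\pi(X)}\right)^2\right]\leq\epsilon^2.
\]
\end{theorem}

The algorithm pins the variables in a random order. The next theorem shows that a prescribed order would not do, and limits what any order can achieve.

\begin{theorem}\label{THM:lower}
Let $0<\epsilon\leq1/16$ and $\ell=\lceil12\log_2(n/\epsilon)\rceil$, and suppose $h=\lfloor n/\ell\rfloor\geq1$. Consider an adaptive algorithm that returns an $(\epsilon,1/3)$-approximation to $Z$ for every nonzero $w:\{0,1\}^n\to\{0,1\}$ with at most $N$ calls, each a pinned sample or an evaluation of $w$. Then
\[
N\geq\frac{h}{1024\,\epsilon^2}.
\]
If every pinned set has the form $\{1,\ldots,k\}$, then
\[
N\geq\frac{h^2}{3072\,\epsilon^2}.
\]
\end{theorem}

So the optimal exponent of $n$ is $2$ for a prescribed order, and lies in $[1,4/3]$ for arbitrary pinning. We do not determine its exact value in the second case.

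Several ingredients are borrowed. Averaging the chain rule over a random order underlies the area theorem of coding theory~\cite{akt} and order-agnostic density models~\cite{uml}. The fact that random pinning weakens correlations is the pinning lemma of Montanari~\cite{montanari} and Raghavendra and Tan~\cite{rt}. Anari, Gao, and Rubinstein~\cite{agr} used it to parallelize the opposite reduction, which samples by counting. The series we use for the logarithm appears in entropy estimation~\cite{zhang}, and evaluating its costly terms rarely is in the spirit of multilevel Monte Carlo~\cite{giles}. The work here lies in the variance bounds that make these ideas save samples for every $\pi$.

Section~\ref{SEC:algorithm} presents the algorithm and analyzes its two steps. Section~\ref{SEC:lower} proves the lower bounds, and Section~\ref{SEC:applications} gives applications.

\section{The Algorithm}\label{SEC:algorithm}

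Fix $x$ with $\pi(x)>0$, and let $(i_1,\ldots,i_n)$ be a uniformly random ordering of $[n]$. For $k\in\{0,\ldots,n-1\}$, let $\pi_k$ be $\pi$ conditioned to agree with $x$ at $i_1,\ldots,i_k$. Let $U_k=\{i_{k+1},\ldots,i_n\}$ be the set of free variables, and write
\[
p_{k,i}(a)=\prob_{Y\sim\pi_k}(Y_i=a),\qquad
\av{z_i}{k}=\frac1{n-k}\sum_{i\in U_k}z_i.
\]
Sums over $k$ run from $0$ to $n-1$ unless stated otherwise. The chain rule says
\begin{equation}\label{EQN:chain}
\ln\frac1{\pi(x)}=\sum_k\ln\frac1{p_{k,i_{k+1}}(x_{i_{k+1}})}.
\end{equation}

The product estimator reads only coordinate $i_{k+1}$ of a sample from $\pi_k$. Since $i_{k+1}$ is uniform on $U_k$, replacing the $k$th term by $\av{\ln(1/p_{k,i}(x_i))}{k}$ preserves the mean and puts every free coordinate to use. This average also changes little with $k$ most of the time, so most values of $k$ can be skipped. The first step estimates the sum of these averages through the series
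\[
\ln(1/p)=\sum_{m\geq1}(1-p)^m/m.
\]
The replacement can itself add variance of order $n$. The second step removes most of that with a control variate.

Let $b=\lceil n^{1/3}\rceil$ and $L=b^2$, and let $D$ be a positive integer. One \emph{run} draws the ordering and returns $W=W_1+W_2$, computed as follows with fresh samples at every draw.
\begin{enumerate}
\item For each $j\in\{1,2,4,\ldots,2^{D-1}\}$, cut the nonnegative integers into consecutive intervals of length $jb$. From each interval that meets $\{0,\ldots,n-1\}$, choose $k$ uniformly and independently. If $k<n$, draw $Y^1,\ldots,Y^{2j-1}\sim\pi_k$ and record
\[
jb\sum_{m=j}^{2j-1}\frac{T_{k,m}}m,\qquad\text{where }
T_{k,m}=\av{\ind\left(x_i\notin\{Y_i^1,\ldots,Y_i^m\}\right)}{k}.
\]
Let $W_1$ be the sum of all recorded numbers.
\item For each multiple $s$ of $L$ in $\{0,\ldots,n-1\}$, draw $b$ samples from $\pi_s$. Let $N_{s,i}(a)$ count those whose $i$th coordinate is $a$. For $s\leq k<s+L$, put $r_{k,i}(a)=(1+N_{s,i}(a))/(b+q)$. Set
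\[
W_2=\sum_k\left[\av{\ln r_{k,i}(x_i)}{k}-\ln r_{k,i_{k+1}}(x_{i_{k+1}})\right].
\]
\end{enumerate}

For a given $j$, each $k$ is chosen with probability $1/(jb)$. Since $n\leq b^3$, a run uses at most $(2D+1)b^2$ samples on average. No request depends on the answer to another.

Let $\bar W_1$ be the mean of $W_1$ given $x$ and the ordering. Then
\[
\bar W_1=\sum_k\av{\ln\frac1{p_{k,i}(x_i)}}{k}-R,\qquad
R=\sum_k\sum_{m\geq2^D}\frac{\av{(1-p_{k,i}(x_i))^m}{k}}m.
\]
With $\xi_{k,i}=\ln(p_{k,i}(x_i)/r_{k,i}(x_i))$, equation~\eqref{EQN:chain} gives
\begin{equation}\label{EQN:error}
W-\ln\frac1{\pi(x)}=(W_1-\bar W_1)+M-R,\qquad
M=\sum_k\left[\xi_{k,i_{k+1}}-\av{\xi_{k,i}}{k}\right].
\end{equation}

From now on the input is $X\sim\pi$, independent of the ordering. Let $\F_k$ be generated by $i_1,\ldots,i_k$ and $X_{i_1},\ldots,X_{i_k}$. Then $\pi_k$ is the law of $X$ given $\F_k$.

\subsection{The first step of the algorithm}

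Fix an integer $m\geq1$. All implied constants below are independent of $m$. Let $\Psi(t)=1/(1+mt)$. For distributions $p'$ and $p$ on $[q]$, define
\begin{equation}\label{EQN:B}
B(p',p)=\KL(p'\|p)+\sum_a(1+mp'(a))\left[\Psi(p'(a))-\Psi(p(a))\right]^2.
\end{equation}
The second term detects changes in probabilities of order $1/m$, which are the ones that matter for $T_{k,m}$. For distinct $i,i'\in U_k$, let $p_{k,i'}^{\,i,a}$ be the law of $Y_{i'}$ given $Y_i=a$ under $\pi_k$, and set
\[
J_k(i,i')=\sum_a p_{k,i}(a)B(p_{k,i'}^{\,i,a},p_{k,i'}),\qquad
J_k=\frac1{(n-k)^2}\sum_{i\neq i'\in U_k}J_k(i,i').
\]
Note that $J_k(i,i')$ is at least the mutual information of $Y_i$ and $Y_{i'}$ under $\pi_k$. The first lemma is the pinning lemma for $B$.

\begin{lemma}\label{LEM:budget}
There are numbers $e_0\leq\cdots\leq e_{n-1}\leq e_0+2q$ such that
\[
\mean\av{B(p_{l,i},p_{k,i})}{l}=e_l-e_k\qquad(k\leq l\leq n-1).
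\]
Moreover, $\sum_k\mean J_k\leq2q$.
\end{lemma}

\begin{proof}
Let $\Phi(t)=t\ln t+\Psi(t)$, which lies in $[-1,1]$ for $t\in[0,1]$. Direct calculation gives
\[
B(p',p)=\sum_{a:\,p(a)>0}\left[\Phi(p'(a))-\Phi(p(a))-\Phi'(p(a))(p'(a)-p(a))\right]
\]
whenever $p'$ vanishes where $p$ does. Given the ordering, $P_k=p_{k,i_n}$ is a martingale, so the linear term has mean zero. Hence $\mean B(P_l,P_k)=e_l-e_k$ for $e_k=\mean\sum_a\Phi(P_k(a))$. The first claim follows because $i_n$ is uniform on $U_l$ given $\F_l$.

For $k\leq n-2$, given $\F_k$ the pair $(i_{k+1},i_n)$ is a uniform pair of distinct elements of $U_k$. Thus $\mean J_k\leq\mean B(P_{k+1},P_k)=e_{k+1}-e_k$. Finally, $J_{n-1}=0$.
\end{proof}

Three polynomials will be needed:
\[
\phi_1(t)=(1-t)^m,\qquad \phi_2(t)=mt(1-t)^{m-1},\qquad \phi_3(t)=mt(1-t)^m.
\]

\begin{lemma}\label{LEM:lip}
Each $\phi\in\{\phi_1,\phi_2,\phi_3\}$ maps $[0,1]$ into $[0,1]$ and satisfies
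\[
|\phi(t')-\phi(t)|\leq27\,|\Psi(t')-\Psi(t)|.
\]
Also $t\phi_1(t)\leq1/m$ and $t\phi_2(t)\leq2/m$.
\end{lemma}

\begin{proof}
Both $\phi_2(t)$ and $(m+1)t\phi_2(t)/2$ are binomial probabilities, and $mt\phi_1=\phi_3\leq\phi_2$. This gives the bounds on the values. Let $m'=\max(m-2,0)$ and $u=m't$. Then
\begin{equation}\label{EQN:27}
(1+mt)^3(1-t)^{m'}\leq(3+u)^3e^{-u}\leq27.
\end{equation}
Differentiating shows that in all three cases
\[
|\phi'(t)|\leq m(1+mt)(1-t)^{m'}\leq\frac{27m}{(1+mt)^2}=27|\Psi'(t)|.\qedhere
\]
\end{proof}

We also use two standard formulas for sampling without replacement. Let $k<l\leq n-1$, and let $z_i$, $i\in U_k$, be determined by $\F_k$ and $X$. Given these, $U_l$ is a uniform subset of $U_k$ of size $n-l$. Let $\tilde z$ be the average of the $z_i$ over $U_k\setminus U_l$. The population variance, with divisor $n-k-1$, is at most $2\av{z_i^2}{k}$, so
\begin{align}
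\mean\left(\av{z_i}{l}-\av{z_i}{k}\right)^2&\leq2\left(\frac1{n-l}-\frac1{n-k}\right)\mean\av{z_i^2}{k},\label{EQN:srs1}\\
\mean\left(\av{z_i}{l}-\tilde z\right)^2&\leq2\left(\frac1{n-l}+\frac1{l-k}\right)\mean\av{z_i^2}{k}.\label{EQN:srs2}
\end{align}

Define
\[
A_{k,m}=\mean[T_{k,m}\mid\F_k]=\av{\alpha(p_{k,i})}{k},\qquad
\alpha(p)=\frac1m\sum_a\phi_3(p(a))\leq\frac qm.
\]
The next lemma justifies skipping most values of $k$.

\begin{lemma}\label{LEM:drift}
For $k<l\leq n-1$,
\[
\mean(A_{l,m}-A_{k,m})^2\lesssim\frac1{m^2}\left(e_l-e_k+\frac1{n-l}-\frac1{n-k}\right).
\]
\end{lemma}

\begin{proof}
Write the difference as
\[
\av{\alpha(p_{l,i})-\alpha(p_{k,i})}{l}+\left[\av{\alpha(p_{k,i})}{l}-\av{\alpha(p_{k,i})}{k}\right].
\]
Lemma~\ref{LEM:lip} gives $(\alpha(p')-\alpha(p))^2\lesssim B(p',p)/m^2$. Apply Jensen's inequality and Lemma~\ref{LEM:budget} to the first term, and~\eqref{EQN:srs1} to the second.
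\end{proof}

It remains to control the noise in $T_{k,m}$, whose terms can be strongly correlated. For $m=1$, bounding each covariance by the pinning lemma would give a total of order $\sqrt n$, which is too large. The following lemma does better by comparing with the situation $L$ steps earlier. An average whose terms were specified at that time is nearly determined by the $L$ coordinates revealed since.

\begin{lemma}\label{LEM:linear}
Let $\phi\in\{\phi_1,\phi_2\}$ and $v_k=\mean\,\var\left(\av{\phi(p_{k,i}(X_i))}{k}\mid\F_k\right)$. Then
\[
V=\sum_kv_k\lesssim1+b/m.
\]
\end{lemma}

\begin{proof}
Begin with a general bound. Let $d_i:[q]\to[-1,1]$ be $\F_k$-measurable, and put
\[
\|d_i\|^2=\sum_a p_{k,i}(a)d_i(a)^2,\qquad H_k=\av{\|d_i\|^2}{k}.
\]
For $i\neq i'$, let $P$ be the law of $(X_i,X_{i'})$ given $\F_k$, and $Q$ the product of its marginals. Then
\[
P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2,
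\]
and $\sum(\sqrt P-\sqrt Q)^2\leq\KL(P\|Q)\leq J_k(i,i')$. By Cauchy--Schwarz, the conditional covariance of $d_i(X_i)$ and $d_{i'}(X_{i'})$ is at most
$2\|d_i\|\|d_{i'}\|\sqrt{J_k(i,i')}+J_k(i,i')$. Averaging over pairs and using Cauchy--Schwarz again,
\begin{equation}\label{EQN:cov}
\var\left(\av{d_i(X_i)}{k}\mid\F_k\right)\leq\frac{H_k}{n-k}+2H_k\sqrt{J_k}+J_k.
\end{equation}

There are at most $2L$ indices with $k<L$ or $k>n-L$. For these take $d_i(a)=\phi(p_{k,i}(a))$, so that $H_k\leq2q/m$ by Lemma~\ref{LEM:lip}. By~\eqref{EQN:cov} and Lemma~\ref{LEM:budget}, their total contribution to $V$ is
\[
O\left((\ln n+\sqrt L)/m+1\right)=O(1+b/m).
\]

Now let $L\leq k\leq n-L$, and write $\sum'$ for sums over this range. Split $\phi(p_{k,i}(X_i))=z_i+d_i(X_i)$, where
\[
z_i=\phi(p_{k-L,i}(X_i)),\qquad d_i(a)=\phi(p_{k,i}(a))-\phi(p_{k-L,i}(a)).
\]
Here $z_i\in[0,1]$ and $\mean[z_i\mid\F_{k-L}]\leq2q/m$. The average of the $z_i$ over $U_{k-L}\setminus U_k$ is $\F_k$-measurable, so~\eqref{EQN:srs2} gives $\mean\,\var(\av{z_i}{k}\mid\F_k)\lesssim1/(mL)$. Combining this with~\eqref{EQN:cov},
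\begin{equation}\label{EQN:vk}
v_k\lesssim\frac1{mL}+\frac{\mean H_k}L+\mean\left[H_k\sqrt{J_k}\right]+\mean J_k.
\end{equation}

By Lemma~\ref{LEM:lip} and~\eqref{EQN:B}, $\|d_i\|^2\leq27^2B(p_{k,i},p_{k-L,i})/m$. Therefore
\begin{equation}\label{EQN:H1}
{\sum}'\,\mean H_k\lesssim\frac1m{\sum}'(e_k-e_{k-L})\lesssim\frac Lm.
\end{equation}
To bound the second moment of $H_k$, let
\[
G_k=\mean\left[\av{z_i}{k}\mid\F_k\right]-\mean\left[\av{z_i}{k-L}\mid\F_{k-L}\right].
\]
Jensen's inequality and~\eqref{EQN:srs1} give
\[
\mean G_k^2\leq2\,\mean\left(\av{z_i}{k}-\av{z_i}{k-L}\right)^2+2v_{k-L}\lesssim\frac1{mL}+v_{k-L}.
\]
Since $d_i(a)^2\leq\phi(p_{k,i}(a))+\phi(p_{k-L,i}(a))$, we have $H_k\leq4q/m+|G_k|$. Multiplying by $H_k$ and using $2H_k|G_k|\leq H_k^2+G_k^2$ yields $H_k^2\leq8qH_k/m+G_k^2$. As $L=b^2$ and $n/L\leq b$,
\begin{equation}\label{EQN:H2}
{\sum}'\,\mean H_k^2\lesssim(b/m)^2+b/m+V.
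\end{equation}

Sum~\eqref{EQN:vk}, applying Cauchy--Schwarz to its third term. With~\eqref{EQN:H1}, \eqref{EQN:H2}, and Lemma~\ref{LEM:budget}, this gives
\[
V\lesssim1+b/m+\sqrt{(b/m)^2+b/m+V}.
\]
Because $V$ is finite, it follows that $V\lesssim1+b/m$.
\end{proof}

\begin{lemma}\label{LEM:noise}
For every $m\geq1$, \ $\sum_k\mean\,\var(T_{k,m}\mid\F_k)\lesssim b/m$.
\end{lemma}

\begin{proof}
Condition on $\F_k$, so that $X,Y^1,\ldots,Y^m$ are iid from $\pi_k$. Let $\chi_{i,a}$ indicate that $X_i=a$ and that none of $Y_i^1,\ldots,Y_i^m$ equals $a$. Then $T_{k,m}=\av{\sum_a\chi_{i,a}}{k}$. Each $\sum_a\chi_{i,a}$ is an indicator with mean at most $q/m$. So the diagonal terms of the variance contribute at most
$\sum_kq/(m(n-k))\lesssim b/m$ in total.

Take $i\neq i'$ and symbols $a,a'$. Write $p=p_{k,i}(a)$ and $p'=p_{k,i'}(a')$, and let $pp'+\Delta$ be the probability that $(X_i,X_{i'})=(a,a')$. The covariance of $\chi_{i,a}$ and $\chi_{i',a'}$ is exactly $f(\Delta)-f(0)$, where
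\[
f(t)=(pp'+t)\left((1-p)(1-p')+t\right)^m.
\]
It vanishes if $pp'=0$, so by symmetry assume $p\geq p'>0$. For $t$ between $0$ and $\Delta$,
\begin{equation}\label{EQN:range}
0\leq pp'+t\leq p,\qquad0\leq(1-p)(1-p')+t\leq1-p.
\end{equation}
Set $J=J_k(i,i')+J_k(i',i)$. Conditioning on $X_i=a$ changes the probability of $X_{i'}=a'$ from $p'$ to $p'+\Delta/p$.

\emph{Case $m\geq b$.} Let $\kappa=1+mp$. By~\eqref{EQN:range}, $0\leq f'(t)\leq\kappa(1-p)^{m-1}$. In particular the covariance is nonpositive unless $\Delta>0$. In that case the second term of~\eqref{EQN:B} gives
\[
J\geq\frac{(m\Delta)^2}{(1+mp')^2(p+mpp'+m\Delta)}\geq\frac{(m\Delta)^2}{\kappa^2(\kappa^2/m+m\Delta)}.
\]
Hence $m\Delta\leq\kappa^2(\sqrt{J/m}+J)$, and by~\eqref{EQN:27} the covariance is at most $27(\sqrt{J/m}+J)/m$. Sum over symbols, average over pairs, and sum over $k$. By Cauchy--Schwarz and Lemma~\ref{LEM:budget}, the expected total is
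\[
O\left((\sqrt{n/m}+1)/m\right)=O(b/m).
\]

\emph{Case $m<b$.} Pinsker's inequality gives $J\geq2\Delta^2/p$. By~\eqref{EQN:range}, $pf''(t)$ is at most twice the probability that a binomial variable with parameters $m$ and $p$ equals 1 or 2. So $f''(t)\leq2/p$, and Taylor's theorem gives
\[
f(\Delta)-f(0)\leq\Delta\left[\phi_1(p)\phi_1(p')+\frac{\phi_2(p)\phi_2(p')}m\right]+\frac J2.
\]
The sum of $\Delta\,\phi(p)\phi(p')$ over $a,a'$ is the covariance of $\phi(p_{k,i}(X_i))$ and $\phi(p_{k,i'}(X_{i'}))$. Adding the nonnegative terms with $i=i'$ completes these to the variances in Lemma~\ref{LEM:linear}. That lemma and Lemma~\ref{LEM:budget} bound the expected total by $O(1+b/m)=O(b/m)$.
\end{proof}

These bounds combine as follows.

\begin{lemma}\label{LEM:step1}
$\mean(W_1-\bar W_1)^2\lesssim Db^2$.
\end{lemma}

\begin{proof}
Given $X$ and the ordering, the contributions from different values of $j$ and different intervals are independent. It is enough to show that for each $j$, their expected conditional variances sum to $O(b^2)$.

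For an interval $I\subseteq\{0,\ldots,n-1\}$, put $c_{I,m}=A_{\min I,m}$. For the interval that extends past $n-1$, if there is one, put $c_{I,m}=0$. Bound the conditional variance for $I$ by the second moment about $jb\sum_{m=j}^{2j-1}c_{I,m}/m$. Since $\sum_{m=j}^{2j-1}1/m\leq1$, Jensen's inequality bounds the expected total by
\[
jb\sum_{m=j}^{2j-1}\frac1m\sum_I\sum_{k\in I,\,k<n}\mean(T_{k,m}-c_{I,m})^2.
\]
For $k\in I$ the number $c_{I,m}$ is $\F_k$-measurable, so
\[
\mean(T_{k,m}-c_{I,m})^2=\mean\,\var(T_{k,m}\mid\F_k)+\mean(A_{k,m}-c_{I,m})^2.
\]
The first terms sum to $O(b/m)$ by Lemma~\ref{LEM:noise}. The second terms sum to $O(jb/m^2)$. Indeed, the bounds of Lemma~\ref{LEM:drift} telescope over the complete intervals, and $A_{k,m}\leq q/m$ on the remaining one. As $m\geq j$, the total is $O(b^2)$.
\end{proof}

\subsection{The second step of the algorithm}

The second step enters~\eqref{EQN:error} only through $M$.

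\begin{lemma}\label{LEM:step2}
$\mean[M\mid X]=0$ and $\mean M^2\lesssim b^2\ln n$.
\end{lemma}

\begin{proof}
Condition on $X$, on $i_1,\ldots,i_k$, and on the samples of Step 2 with $s\leq k$. Then the $\xi_{k,i}$ are determined and $i_{k+1}$ is uniform on $U_k$. So the terms of $M$ are martingale differences given $X$, and
\[
\mean M^2\leq\sum_k\mean\av{\xi_{k,i}^2}{k}.
\]

For all real $u$, $u^2\leq(2+\max(u,0))(u+e^{-u}-1)$. Let $p$ and $r$ be distributions on $[q]$ with $r(a)\geq1/(b+q)$. Taking $u=\ln(p(a)/r(a))$ and averaging under $p$ gives
\[
\sum_a p(a)\ln^2\frac{p(a)}{r(a)}\leq(2+\ln(b+q))\KL(p\|r).
\]
Given $\F_k$, the $r_{k,i}$ are independent of $X$. With $P_k=p_{k,i_n}$ as before, it follows that
\[
\mean\av{\xi_{k,i}^2}{k}\lesssim(\ln n)\,\mean\KL(P_k\|r_{k,i_n}).
\]

Let $s=L\lfloor k/L\rfloor$. Given the ordering, $\F_s$, and the samples drawn at $s$, the mean of $P_k$ is $P_s$. Hence
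\[
\mean\KL(P_k\|r_{k,i_n})=\mean\KL(P_k\|P_s)+\mean\KL(P_s\|r_{k,i_n}).
\]
The first term is at most $e_k-e_s$ by Lemma~\ref{LEM:budget} with $m=1$, and these differences sum to $O(L)$. For the second, a binomial variable $N$ with parameters $b$ and $p>0$ has $\mean[1/(1+N)]\leq1/((b+1)p)$. By Jensen's inequality the second term is therefore at most $\ln((b+q)/(b+1))\leq q/b$. So $\mean M^2\lesssim(L+n/b)\ln n\lesssim b^2\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:point}]
We have $\mean\av{(1-p_{k,i}(X_i))^{2m}}{k}\leq q/m$, so Jensen's and Minkowski's inequalities give
\[
(\mean R^2)^{1/2}\leq n\sqrt q\sum_{m\geq2^D}m^{-3/2}\lesssim n2^{-D/2}.
\]
Let $\Lambda(x)$ be the average of $t$ independent runs on the same input $x$. The first two terms in~\eqref{EQN:error} have mean zero given $X$. By Lemmas~\ref{LEM:step1} and~\ref{LEM:step2}, there is a constant $C\geq1$ depending only on $q$ with
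\[
\mean\left[\left(\Lambda(X)-\ln\frac1{\pi(X)}\right)^2\right]\leq\frac{Cb^2(D+\ln n)}t+Cn^22^{-D}.
\]
Choose $D=\lceil\log_2(2Cn^2\epsilon^{-2})\rceil$ and $t=\lceil2Cb^2(D+\ln n)\epsilon^{-2}\rceil$. The right side is then at most $\epsilon^2$. The expected number of samples is at most
\[
t(2D+1)b^2=O(n^{4/3}\epsilon^{-2}\ln^2(n/\epsilon)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:count}]
A \emph{trial} draws $X\sim\pi$, computes $\Lambda(X)$ with accuracy parameter $\epsilon/10$, and returns $w(X)e^{\Lambda(X)}$. By Markov's inequality, the logarithm of this number is within $\epsilon/2$ of $\ln Z$ except with probability at most $1/25$. When it is, the relative error is at most $\epsilon$.

Let the trial return 0 instead if it would request more than ten times its expected number of samples. Each trial then fails with probability at most $0.14$. By Hoeffding's inequality, the median of $O(\ln(1/\delta))$ independent trials fails with probability at most $\delta$. The points $X$ are drawn in the first round and all other samples in the second.
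\end{proof}

\section{Lower bounds on the number of samples}\label{SEC:lower}

Both parts of Theorem~\ref{THM:lower} reduce to distinguishing two coins. Let
\[
\theta_0=1/2,\qquad\theta_1=(1+8\epsilon/h)/2\leq3/4.
\]

\begin{lemma}\label{LEM:coin}
Suppose a procedure sees independent tosses of a coin with heads probability $\theta\in\{\theta_0,\theta_1\}$, and identifies $\theta$ with probability at least $5/8$ in both cases. Then under $\theta_0$ it uses at least $h^2/(512\epsilon^2)$ tosses on average.
\end{lemma}

\begin{proof}
The two laws of its transcript are at total variation distance at least $1/4$, so their relative entropy is at least $1/8$ by Pinsker's inequality. By the chain rule, this relative entropy is the mean number of tosses times $-\frac12\ln(1-64\epsilon^2/h^2)\leq64\epsilon^2/h^2$.
\end{proof}

Put $\rho=n/\epsilon$, $K=2^\ell\geq\rho^{12}$, and $\eta=\rho^{-5}$. Since $n\geq\ell\geq48$, we have $\rho\geq768$. Assume $N\leq\rho^2$, as otherwise both bounds hold. Divide the first $h\ell$ coordinates into blocks $y_1,\ldots,y_h\in\{0,1\}^\ell$, and require any remaining coordinates to be zero. Two random instances are built from independent coins with heads probability $\theta$.
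\begin{itemize}
\item The \emph{product instance} has a coin for each $t\in[h]$ and each value of $y_t$.
\item The \emph{tree instance} has a coin for each $t\in[h]$ and each value of $(y_1,\ldots,y_t)$.
\end{itemize}
In both, $w(y)=1$ exactly when all $h$ coins belonging to $y$ show heads.

Letting $y_t$ vary groups the coins into at most $2^n$ \emph{families} of size $K$. Call an instance \emph{balanced} if every family has between $(1-\eta)\theta K$ and $(1+\eta)\theta K$ heads. By Hoeffding's inequality, this fails with probability at most $2^{n+1}e^{-\rho^2/2}<0.01$. A balanced instance has $Z/(\theta K)^h\in[1-\epsilon/2,1+\epsilon/2]$. Also
\[
(\theta_1/\theta_0)^h\geq1+8\epsilon>\frac{(1+\epsilon)(1+\epsilon/2)}{(1-\epsilon)(1-\epsilon/2)}.
\]
So for either value of $\theta$, with probability at least $0.66$ the instance is balanced and comparing $\hat Z$ with a fixed threshold identifies $\theta$. It remains to answer the algorithm's calls while reading few coins.

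\begin{lemma}\label{LEM:product}
Any $N$ calls to the product instance can be answered exactly by reading at most $2hN$ distinct coins on average.
\end{lemma}

\begin{proof}
An evaluation reads at most $h$ coins. For a pinned sample, treat each block separately. Go through the strings that agree with its pinned bits in random order, and stop at the first whose coin shows heads. This string is uniform among the allowed ones, and if there is none the pinning has probability zero. Each newly read coin ends the search with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{LEM:tree}
Suppose only initial segments are pinned. Then $N\leq\rho^2$ calls to the tree instance can be simulated from at most $6N$ tosses on average, without knowledge of $\theta$, so that the threshold test is correct with probability at least $0.65$.
\end{lemma}

\begin{proof}
First answer each call as follows. Read the coins of the fully specified blocks in order, stopping at a tail. This takes at most 4 new coins on average, and settles an evaluation. For a sample, search the next block as in Lemma~\ref{LEM:product}, which takes at most 2 new coins on average. Then \emph{descend}, by choosing each later block uniformly among the heads of its family.

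On a balanced instance, the resulting probabilities of any two allowed strings are within a factor $((1+\eta)/(1-\eta))^h$ of each other. So each answer is within total variation distance $2h\eta$ of a true pinned sample. The success probability drops by at most $2hN\eta\leq2\rho^{-2}$.

Next replace each step of the descent by \emph{planting}: choose a uniform unread coin of the family, overwrite it with heads, and mark it as read. (If a step of either kind is impossible, answer arbitrarily.) Planting needs no toss. In the planted process, the unread coins remain independent with heads probability $\theta$ given the history.

Condition on a history of the planted process in which $Q\leq K/2$ coins of the current family have been read, and let $K'=K-Q$. Compare the joint laws of the chosen string and all the coins after one step of each kind. On the support of the planted law, the descent law has density $\theta K'/H$ with respect to it, where $H$ is the number of heads in the family. The total variation distance is therefore at most
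\[
\frac{\mean_{\rm planted}|H-\theta K'|}{\theta K'}\leq\frac{4(Q+1+\sqrt K)}K.
\]
The right side is also a valid bound when $Q>K/2$, since it then exceeds 1.

There are at most $hN\leq\rho^3$ such steps, and $\mean Q+1\leq(h+6)N+1\leq2\rho^3$. Replacing them one at a time, earliest first, changes the law of the output by at most $8\rho^{-6}+4\rho^{-3}$. The two losses together are less than $0.01$.
\end{proof}

By Lemma~\ref{LEM:coin}, $2hN\geq h^2/(512\epsilon^2)$ in general, and $6N\geq h^2/(512\epsilon^2)$ when only initial segments are pinned. This proves Theorem~\ref{THM:lower}.

\section{Applications}\label{SEC:applications}

Exact samples are not required. Let $N$ be the cap on the number of samples in one trial of Theorem~\ref{THM:count}. If each sample has total variation error at most $1/(10N)$, a coupling shows that a trial fails with probability at most $0.24$, and the median still works.

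Apart from the evaluations of $w$, the algorithm does $O(n)$ arithmetic operations per sample. So a pinned sampler with running time $\tau$ at this accuracy gives a counter with running time
\[
O\left((\tau+n)\,n^{4/3}\epsilon^{-2}\ln^2(n/\epsilon)\ln(1/\delta)\right)
\]
plus those evaluations. The calls within each of the two rounds can be made in parallel.

\subsection{Solutions of constraint problems}

Pinning a variable of a Boolean formula adds a unit clause. Pinning a vertex in a list coloring problem deletes the vertex and removes its color from the neighboring lists. Theorem~\ref{THM:count} therefore applies to any class of formulas, or of list coloring problems with a fixed set of colors, that is closed under these operations. It needs only an almost uniform sampler for the class. The sampler is never asked to handle soft constraints or added parity constraints.

\subsection{The permanent}

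The permanent of a $d\times d$ matrix with entries in $\{0,1\}$ counts the perfect matchings of a bipartite graph. Use one binary variable for each edge. Pinning a variable to 0 deletes the edge, and pinning it to 1 deletes both endpoints. For a matrix with $O(d)$ nonzero entries and positive permanent, an $(\epsilon,\delta)$-approximation thus needs
\[
O(d^{4/3}\epsilon^{-2}\ln^2(d/\epsilon)\ln(1/\delta))
\]
uniform perfect matchings of unweighted subgraphs. The product estimator uses order $d^2\epsilon^{-2}\ln(1/\delta)$ of them.

\subsection{Testing a sampler}

Suppose $\pi$ is unknown and accessible through pinned samples, while $\nu$ is a target distribution whose probabilities can be computed. Estimating their total variation distance is the problem of testing a self-reducible sampler, and it can be reduced to estimating point probabilities~\cite{bcpss}. Indeed,
\[
d_{\rm TV}(\pi,\nu)=\mean\max\left(0,1-\frac{\nu(X)}{\pi(X)}\right),\qquad X\sim\pi.
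\]
The function $\lambda\mapsto\max(0,1-\nu(X)e^\lambda)$ is 1-Lipschitz and takes values in $[0,1]$. Evaluating it at $\Lambda(X)$ from Theorem~\ref{THM:point}, with accuracy parameter $\epsilon/2$, gives a random variable whose mean is within $\epsilon/2$ of the distance. The average of $O(\epsilon^{-2}\ln(1/\delta))$ independent copies is within $\epsilon$ of the distance with probability at least $1-\delta$. The expected number of pinned samples is
\[
O\left(n^{4/3}\epsilon^{-4}\ln^2(n/\epsilon)\ln(1/\delta)\right),
\]
whereas the estimator of~\cite{adar} leads to a bound that is quadratic in $n$.

\end{document}
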